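# Strong Convergence of Unregularized Projection Methods with Definable Constraints on Finitely Many Observations: A Growth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient-projection algorithm and cyclic forward-backward schemes in a real Hilbert space, with no viscosity or anchoring term. The data are built from convex polynomials, angle-bounded linear operators, closed affine subspaces, and convex functions or constraints that depend on finitely many linear observations and are definable in an o-minimal structure. Suppose that a solution exists and that the step sizes stay in a compact part of their usual range. We prove that the iterates converge in norm whenever the structure is polynomially bounded, with a dimension-free estimate. This covers ill-posed least squares under finitely many linear matrix inequalities of finite size. No compactness, symmetry, error bound or constraint qualification is needed. Conversely, we give an explicit least-squares problem, with one exponential-cone constraint on three observations, for which gradient projection converges only weakly. Thus an o-minimal structure guarantees norm convergence on this class of problems if and only if it is polynomially bounded.

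## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the projection onto $C$. For $A:H\to H$, the variational inequality problem (VIP) asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1}$$
When $A=\nabla f$ with $f$ convex, this is the convex minimization problem (CMP) for $f$ over $C$. Its basic solver is the gradient-projection algorithm (GPA)
$$x_{n+1}=P_C(x_n-\theta_n\nabla f(x_n)).\tag{2}$$
Ceng, Wang and Yao [2] reduced the general system of variational inequalities (GSVI) to the equation
$$x=Gx,\qquad G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).\tag{3}$$
The GPA, the iteration of $G$, cyclic projections, and resolvent steps for mixed equilibrium problems all fit the cyclic forward-backward scheme
$$x_n^0=x_n,\qquad x_n^j=(I+r_{j,n}B_j)^{-1}(I-r_{j,n}A_j)x_n^{j-1}\quad(1\le j\le m),\qquad x_{n+1}=x_n^m.\tag{4}$$

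The paper [1] chains such steps and adds viscosity and hybrid steepest-descent terms. It obtains strong convergence under conditions on vanishing parameters and a further condition on the iterates themselves. One motivation for the added terms is that the plain GPA may converge only weakly. Xu [3] deduced this from the following result.

**Theorem H** (see [4]). *There are a closed hyperplane and a closed convex cone in $\ell^2$ for which some sequence of alternating projections converges weakly but not in norm.*

Related counterexamples appear in [5–7]. Norm convergence is classical under symmetry [8, 9] and under compactness or regularity assumptions [10]. Borwein, Sims and Tam [11] sought conditions that apply to realistic constraints. The result closest in form to ours is due to Kirchheim, Kopecká and Müller.

**Theorem KKM** (see [12]). *Given finitely many closed subspaces of $H$, each of finite dimension or codimension, there is $\Gamma$ such that every sequence of successive projections onto them satisfies $\|x_s-x_t\|^2\le\Gamma(\|x_s\|^2-\|x_t\|^2)$ for $s\le t$.*

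These results leave open a common situation. In optimal control with terminal constraints, and in inverse problems with moment constraints, one meets
$$\text{minimize }\tfrac12\|Rx-b\|^2\quad\text{subject to }Lx\in K.\tag{5}$$
Here $R$ is a bounded linear operator, often compact, $L:H\to\mathbb R^d$ is bounded and linear, and $K\subset\mathbb R^d$ is closed and convex. The finite-dimensional theory of semialgebraic problems [14, 15] rests on Łojasiewicz inequalities, which can fail for (5) even without the constraint.

**Problem 1.** Does the GPA converge in norm for every solvable problem (5) with semialgebraic $K$?

**Problem 2.** Which o-minimal structures can replace the semialgebraic sets in this statement?

We answer Problem 1 affirmatively, also for scheme (4) with the operators of Definition 6 (Theorem 12). The answer to Problem 2 is: exactly the polynomially bounded structures (Theorem 15). In particular, finite rank of $L$ is not enough, since the exponential cone in $\mathbb R^3$ gives a counterexample (Theorem 14).

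The proof has two parts. First, an orbit that travels far while barely approaching a solution must contain a long, almost straight piece. Second, such a piece forces exponential behavior in the constraint set.

## 2. Preliminaries

A mapping $A$ is *$\alpha$-inverse-strongly monotone* ($\alpha$-ism) on a set if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ there. A bounded linear monotone operator $M$ is *angle-bounded* with constant $\sigma$ if
$$|\langle Mx,y\rangle|^2\le\sigma^2\langle Mx,x\rangle\langle My,y\rangle,\qquad\forall x,y\in H.$$
Polynomials on $H$ are assumed continuous, and $\iota_V$ denotes the indicator function of $V$. A curve $Z$ is *self-contracted* if $\|Z_c-Z_t\|\le\|Z_s-Z_t\|$ for $s\le c\le t$. This implies
$$\|Z_c-Z_s\|\le2\|Z_t-Z_s\|.\tag{6}$$

**Definition 1** (see [16]). An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^d$, called *definable*, such that:

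(i) it contains the semialgebraic sets and is closed under Boolean operations, products and projections;

(ii) its subsets of $\mathbb R$ are finite unions of points and intervals.

A function is definable if its graph is. The structure is *polynomially bounded* if every definable $f:\mathbb R\to\mathbb R$ is $O(t^k)$ at $+\infty$ for some $k$.

The semialgebraic and the globally subanalytic sets form polynomially bounded structures, and remain so when all real powers are adjoined. We use definable choice and uniform finiteness freely.

**Proposition 2** (see [17]). *An o-minimal structure that is not polynomially bounded defines the exponential function.*

The next statement is the preparation theorem, combined with uniform finiteness.

**Proposition 3** (see [18]). *In a polynomially bounded structure, let $\rho(a,u)>0$ be definable on $X\subset\mathbb R^n\times\mathbb R$. There is $k$ such that every fiber $X_a$ is a union of at most $k$ points and open intervals, and on each of these intervals*
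$$\rho(a,u)=c\,|u-\vartheta|^\alpha U(u),\qquad|U(u)-1|<1/10,$$
*with constants $c>0$, $|\alpha|\le k$, and $\vartheta$ outside the interval.*

**Proposition 4** (Baillon–Haddad theorem; see [19]). *If a convex function has a $\Lambda$-Lipschitz gradient on an open convex subset of $H$, then the gradient is $(1/\Lambda)$-ism there.*

**Proposition 5** (see [20]). *Every continuous self-contracted curve $[0,1]\to\mathbb R^d$ has finite length.*

**Definition 6.** Fix an o-minimal structure. An operator on $H$ is *admissible* if it is a finite sum of operators of the following kinds:

(a) $\nabla g$, where $g$ is a convex polynomial on $H$;

(b) an angle-bounded linear operator;

(c) $\partial\Phi$ for a proper function $\Phi=\varphi\circ L+\iota_V$. Here $L:H\to\mathbb R^d$ is bounded and linear, $V$ is a closed affine subspace, and $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ has a closed convex definable epigraph.

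We now prove the five lemmas needed in Section 3.

**Lemma 7.** *Let $B$ be admissible. There are $a\ge1$, a definable set $K\subset\mathbb R^d$ and an affine subspace $E\subset\mathbb R^d$ with the following property. To each $(x,v)$ in the graph of $B$ one can assign a point $\tau_{x,v}\in K\cap E$ and an affine function $\ell_{x,v}$, nonnegative on $K\cap E$, so that*
$$|\langle v-w,p-x'\rangle-\ell_{x,v}(\tau_{x',v'})|\le a\big(\langle v-w,x-p\rangle+\langle v'-w,x'-p\rangle\big)\tag{7}$$
*for all $(p,w),(x,v),(x',v')$ in the graph. The set $K$ depends only on the functions $\varphi$, and $a$ only on the degrees and angle constants.*

*Proof.* Write $e,e'\ge0$ for the two inner products on the right. It suffices to treat one summand. For a sum, fix a decomposition of each pair in the graph, take products of the sets, and add the functions $\ell$.

In case (b), take $\ell=0$; the left side is at most $\sigma\sqrt{ee'}$.

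In case (a), take $\ell=0$ and put $h(y)=g(y)-g(p)-\langle w,y-p\rangle\ge0$. Convexity gives $h(x')\le e'$ and
$$\langle v-w,y-p\rangle\le h(y)+e,\qquad\forall y\in H.$$
The polynomial $s\mapsto h(p+s(x'-p))$ takes values in $[0,e']$ on $[0,1]$. Hence its value at $-1$ is at most $ce'$, where $c$ depends only on the degree. The choices $y=x'$ and $y=2p-x'$ give (7).

In case (c), take $K=\operatorname{epi}\varphi$, $E=L(V)\times\mathbb R$, $\tau_{x,v}=(Lx,\Phi(x))$, and
$$\ell_{x,v}(Ly,s)=s-\Phi(x)-\langle v,y-x\rangle,\qquad y\in V.$$
This is well defined because $\Phi$ is constant along $(V-V)\cap\ker L$, so that $v$ annihilates this subspace. The function is nonnegative on $K\cap E$, and we extend it affinely. Direct expansion gives
$$\ell_{x,v}(\tau_{x',v'})-\langle v-w,p-x'\rangle=\ell_{x,v}(\tau_{p,w})+\ell_{p,w}(\tau_{x',v'}).$$
The terms on the right lie in $[0,e]$ and $[0,e']$, respectively. ∎

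The next lemma is a variant of Pór's Ramsey theorem for vector sequences [21]. We give a direct proof.

**Lemma 8.** *Let $d\ge1$, $q=2d^3+1$ and $n>2q$. There is $n_0$ such that every sequence of $n_0$ nonzero vectors in $\mathbb R^d$ has a subsequence $w_1,\dots,w_n$ with the following properties. It lies in a subspace $W$ spanned by terms of the original sequence. Moreover, $W$ has linear coordinates $f_1,\dots,f_r$, positive at every $w_j$, such that each $\xi=\sum_kc_kf_k$ satisfies*
$$\max_k|c_k|f_k(w_j)\le2\max_{|i-j|\le q}|\xi(w_i)|,\qquad q<j\le n-q.\tag{8}$$

*Proof.* We pass repeatedly to long subsequences by the finite Ramsey theorem. Coloring tuples by linear dependence, we may assume that all vectors lie in an $r$-dimensional space $W$ and that any $r$ of them span it. We may also assume that all determinants of $r$ vectors, taken in their order, are positive.

Fix $1\le k<r$. Write an ordered $(r+2)$-tuple as $(a_1,\dots,a_{k-1},a,x,y,b,b_{k+2},\dots,b_r)$, and put
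$$[x,y]=\det(a_1,\dots,a_{k-1},x,y,b_{k+2},\dots,b_r),\qquad R=\frac{[a,y][x,b]}{[a,x][y,b]}.$$
We may assume that $R\ge2$ holds either for all tuples or for none.

Consider five vectors lying between the same outer vectors. Their images in the two-dimensional quotient lie in an open half-plane, in angular order. After positive rescalings, which preserve $R$, their brackets are $t_j-t_i$ with $t_1<\dots<t_5$. The first four give $R\ge(t_4-t_2)/(t_4-t_3)$, and the last four give $R\ge(t_4-t_2)/(t_3-t_2)$. One of these bounds is at least $2$. Hence $R\ge2$ for all tuples, and we arrange this for every $k$.

Now let $a_1,\dots,a_{r-1}$ be the first vectors and $b_2,\dots,b_r$ the last. Define
$$f_k(x)=\det(a_1,\dots,a_{k-1},x,b_{k+1},\dots,b_r).$$
On the remaining vectors, $f_k>0$, and $f_{k+1}/f_k$ at least doubles from each vector to the next. Choose $w_1,\dots,w_n$ among them so that every sequence $(f_k(w_j))_j$ is monotone.

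The ratio of two nonzero terms $|c_k|f_k(w_i)$ lies in $[1/(2r),2r]$ for at most $4r$ indices $i$. Thus, apart from at most $2r^3<q$ indices, one term dominates and $\max_k|c_k|f_k(w_i)\le2|\xi(w_i)|$. Such an index exists within distance $q$ on each side of $j$, so monotonicity gives (8). Finally, (8) shows that the $f_k$ are linearly independent. ∎

A *ramp of length $N$* in $K\subset\mathbb R^d$ consists of an affine subspace $E$, points $\tau_0,\dots,\tau_N\in K\cap E$, and affine functions $\ell_0,\dots,\ell_N$, nonnegative on $K\cap E$, such that
$$|\ell_i(\tau_j)-(j-i)|\le1,\qquad0\le i\le j\le N.\tag{9}$$
For example, the epigraph of $e^{-u}$ has ramps of every length: take $\tau_j=(j,e^{-j})$ and $\ell_i(u,w)=u-i+e^iw$.

**Lemma 9.** *If $K$ is definable in a polynomially bounded structure, then the lengths of its ramps are bounded.*

*Proof.* Replace $K$ by $\{1\}\times K$ and call the new dimension $d$. Then the $\ell_i$ may be taken linear, and a linear form $\mathbf 1$ equals $1$ on $K$. Also, $\ell_i\ge0$ on $K\cap W$ whenever $W$ is spanned by some of the $\tau_j$.

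*Step 1.* For $r\le d$, vectors $g_1,\dots,g_r$, a linear form $\pi$ and $\rho\in(0,\infty)^r$, put
$$F(\rho)=\inf\Big\{\pi(z):z=\sum_ky_kg_k\in K,\ |y_k|\le\rho_k\ \text{for all }k\Big\}.$$
This is nonincreasing in each $\rho_k$. Let $S_\varepsilon$ be the set of values $F(\rho)$ at points where $F(\rho/2)\le F(2\rho)+\varepsilon<\infty$. We claim that $S_\varepsilon$ is covered by $k_0$ intervals of length $k_0\varepsilon$, where $k_0$ depends only on $K$.

For $u\in S_\varepsilon$, choose such a point $\rho(u)$ with $F(\rho(u))=u$, definably in $u$ and all parameters. Apply Proposition 3 to each coordinate. This splits $S_\varepsilon$ into boundedly many points and intervals.

Let $I$ be a bounded subinterval of one of them, let $u$ be its midpoint, and put $u'=u+\kappa|I|$. Each center $\vartheta$ is at distance at least $|I|/2$ from $u$. So $\rho(u)/2\le\rho(u')\le2\rho(u)$ for a small $\kappa>0$ depending only on $K$. Monotonicity of $F$ gives $\kappa|I|\le\varepsilon$, which proves the claim.

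*Step 2.* Take $n=(k_0+1)(2q+1)$ and the corresponding $n_0$ in Lemma 8. Suppose there is a ramp whose length $N$ is a large multiple of $n_0$. Apply Lemma 8 to $\tau_{N/n_0},\tau_{2N/n_0},\dots,\tau_N$. Define $F$ using the basis dual to $f_1,\dots,f_r$ and $\pi=\ell_0/N$.

Split the subsequence into $k_0+1$ consecutive groups of $2q+1$ terms. In a given group, let $\tau_i$ be the first term and $\tau_j$ the middle one, and put $\rho_k=f_k(\tau_j)$.

By (9), the form $\xi=\ell_i-\ell_0+i\mathbf 1$ has absolute value at most $2$ on the group. By (8), $|\xi|\le4dt$ on the box $\{|f_k|\le t\rho_k\}$. On $K\cap W$ we have $\ell_0\ge i-\xi$, and the box contains $\tau_j$ when $t\ge1$. Therefore
$$\frac{i-4d\sqrt N}{N}\le F(t\rho)\le\frac{j+1}{N},\qquad1\le t\le\sqrt N.\tag{10}$$
On some interval $[4^l,4^{l+1}]\subset[1,\sqrt N]$, the monotone function $t\mapsto F(t\rho)$ varies by at most $\varepsilon_N=O(1/\log N)$. Thus $S_{\varepsilon_N}$ meets the interval in (10).

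The $k_0+1$ intervals obtained from the groups have mutual distances at least $1/n_0-o(1)$. For large $N$ this exceeds $k_0\varepsilon_N$, contradicting Step 1. ∎

Call points $y_0,\dots,y_N$ *$\delta$-straight*, where $\delta>0$, if
$$\big|\|y_i-y_j\|^2-(j-i)^2\delta^2\big|<\delta^2/4\qquad\text{for all }i,j.\tag{11}$$

**Lemma 10.** *Let $Z$ be a nonconstant continuous self-contracted curve from $[0,1]$ into a Hilbert space. Assume that*

*(a) for each $c$, the kernel $\langle Z_c-Z_s,Z_t-Z_c\rangle$, $s\le c\le t$, has rank at most $d$;*

*(b) every subinterval has partitions whose sums of squared increments are arbitrarily small.*

*Then, for each $N$, there are $\delta>0$ and $t_0<\dots<t_N$ such that $Z_{t_0},\dots,Z_{t_N}$ are $\delta$-straight.*

*Proof.* Reparametrize $Z$ so that it is constant on no interval. It is then injective, by (6).

Let $P_c$ be the orthogonal projection onto the closed span of $\{Z_t-Z_c:t\ge c\}$. These projections decrease with $c$. By (a), the space
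$$W_c=P_c\operatorname{span}\{Z_c-Z_s:s\le c\}$$
has dimension at most $d$. Let $r$ be its largest dimension for $0<c<1$, attained at $c_0$.

By continuity, there are $c_-<c_0<c_+$ in $(0,1)$ and vectors $a_i,b_i$ ($1\le i\le r$) with $\langle a_i,b_j\rangle=\delta_{ij}$. Here the $a_i$ are combinations of increments of $Z$ on $[0,c_-]$, and the $b_i$ of increments on $[c_+,1]$. For $c\in[c_-,c_+]$, the vectors $P_ca_i$ form a basis of $W_c$, so
$$P_c(Z_c-Z_s)=\sum_i\langle Z_c-Z_s,b_i\rangle P_ca_i,\qquad s\le c.\tag{12}$$
Fix $s\in(c_-,c_+)$ at which all the monotone functions $c\mapsto\|P_ca_i\|^2$ are continuous. Then
$$\varepsilon(t)^2:=\sum_i\|(P_s-P_t)a_i\|^2\to0\qquad\text{as }t\downarrow s.$$

Put $b^2=\sum_i\|b_i\|^2$. For a partition $s=u_0<\dots<u_n=t\le c_+$, the projections $\Pi_k=P_{u_k}-P_{u_{k+1}}$ are mutually orthogonal, and
$$Z_t-Z_s=P_t(Z_t-Z_s)+\sum_k\Pi_k(Z_{u_k}-Z_s)+\sum_k\Pi_k(Z_{u_{k+1}}-Z_{u_k}).$$
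By (12), the first term is within $b\varepsilon(t)\|Z_t-Z_s\|$ of $W_s$. By (12) and (6), the second has norm at most $2b\varepsilon(t)\|Z_t-Z_s\|$. By (b), the third can be made arbitrarily small. Hence
$$\operatorname{dist}(Z_t-Z_s,W_s)\le3b\varepsilon(t)\|Z_t-Z_s\|.$$
In particular, $r\ge1$. The rescaled arcs $Y_u=(Z_u-Z_s)/\|Z_t-Z_s\|$, $s\le u\le t$, have norm at most $2$ and lie within $o(1)$ of $W_s$ as $t\downarrow s$.

Parametrize each arc by the bounded, continuous, increasing function
$$u+\int_{\{y\in W_s:\,\|y\|\le3\}}\operatorname{dist}(y,Y([u,t]))\,dy,$$
rescaled to $[0,1]$. If $u<u'$ and $\|Y_u-Y_{u'}\|\ge\eta$, then $\operatorname{dist}(Y_u,Y([u',t]))\ge\eta/2$ by (6). For $t$ near $s$, the integral therefore increases by at least a fixed multiple of $\eta^{r+1}$ between $u$ and $u'$.

The arcs are thus asymptotically equicontinuous. A subsequence converges uniformly to a nonconstant continuous self-contracted curve in $W_s$, which is rectifiable by Proposition 5. Near a point where its arc-length parametrization has a unit derivative, it contains $N+1$ successive $\delta$-straight points. Since (11) is an open condition, so does some rescaled arc. ∎

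A *weight* on an interval of integers is a function $\mu(s,t)=\sum_{s\le n<t}\mu_n$ with $\mu_n\ge0$. For a finite sequence $(z_n)$, put $D(s,t)=\|z_s-z_t\|^2$. We also write $\mu(J)$ and $D(J)$ when $J=[s,t]$.

**Lemma 11.** *For all $d\ge0$ and $N\ge1$ there is $\Gamma(d,N)\ge1$ such that $D\le\Gamma(d,N)\mu$ whenever a finite sequence in a Hilbert space and a weight $\mu$ satisfy the following conditions.*

*(S1) $D(n,n+1)\le\mu(n,n+1)$.*

*(S2) $D(c,t)\le D(s,t)+\mu(s,c)$ for $s\le c\le t$.*

*(S3) For each $c$ there are vectors $\alpha_s^c,\beta_t^c\in\mathbb R^d$ with*
$$|\langle z_c-z_s,z_t-z_c\rangle-\alpha_s^c\cdot\beta_t^c|\le\mu(s,c),\qquad s\le c\le t.$$

*(S4) There are no $\delta>0$ and $t_0<\dots<t_N$ such that $z_{t_0},\dots,z_{t_N}$ are $\delta$-straight and $\mu(t_0,t_N)\le\delta^2/2$.*

*Proof.* The conditions survive restriction to a subinterval and enlargement of $\mu$. We may therefore assume that all $\mu_n>0$. For $d=0$,
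$$D(s,t)=\sum_{s\le n<t}\big(D(n,n+1)+2\langle z_{n+1}-z_n,z_t-z_{n+1}\rangle\big)\le3\mu(s,t).$$
Let $d\ge1$ and $\Gamma'=\Gamma(d-1,N)$. Suppose there are examples in which $\Gamma=\max D/\mu$ is arbitrarily large.

*Step 1. Localization.* Let $0<\eta\le1/32$ and $\Gamma\ge\eta^{-3}$. Let $\omega\ge\Gamma\mu$ be a weight on a nondegenerate interval $J$, with $D(J)\ge\kappa\omega(J)$ for some $\kappa\in[1/2,1]$. We find a nondegenerate interval $J'\subset J$ and a weight $\omega'\ge\omega$ such that

- $D(J')\ge(\kappa-8\eta)\omega'(J')$;
- $J'$ splits into at most $2\lceil\eta^{-6}\rceil$ intervals, within each of which $D\le6\Gamma'\eta\omega'$.

Let $T=\max J$. By (S2),
$$\nu(s,c)=D(s,T)-D(c,T)+\mu(s,c)$$
is a weight, and $\nu(J)\le2\omega(J)$. Put $\omega'=\omega+\eta\nu$. Since $D\le\omega$,
$$|\langle z_c-z_s,z_T-z_c\rangle|=\tfrac12|(\nu-\mu-D)(s,c)|\le\omega'(s,c)/\eta.\tag{13}$$
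For $c\in J$, let $t(c)$ be the least $t\ge c$ such that $\eta^2\beta_T^c$ belongs to the absolutely convex hull of $\beta_c^c,\dots,\beta_t^c$. Thus $t(c)\le T$.

Suppose that $t(c)>t$ for every $c\in[s,t]$. For each such $c$, separation gives a linear form $\xi$ with $\xi(\beta_T^c)=1$ and $|\xi(\beta_n^c)|\le\eta^2$ for $c\le n\le t$. Replace $\beta_n^c$ by $\beta_n^c-\xi(\beta_n^c)\beta_T^c\in\ker\xi$. By (13), condition (S3) then holds on $[s,t]$ in dimension $d-1$, with error
$$\mu+\eta^2(\omega'/\eta+\mu)\le3\eta\omega'.$$
By induction, $D\le3\Gamma'\eta\omega'$ within $[s,t]$.

Cut $J$ into blocks $[s_k,s_{k+1}]$, starting from $s_0=\min J$, by the rule
$$s_{k+1}=\max\Big\{s_k+1,\ \min_{c\ge s_k}t(c)\Big\}.$$
The preceding estimate holds within $[s_k,s_{k+1}-1]$. With (S1), it gives $D\le6\Gamma'\eta\omega'$ within each block.

Each block also contains a point $c=c_k$ with $t(c)\le s_{k+1}$. For this point and all $s\le c$, condition (S3) and the definition of $t(c)$ give
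$$|\langle z_c-z_s,z_T-z_c\rangle|\le\eta^{-2}\Big(\sqrt{\omega(s,c)\,\omega(s_k,s_{k+1})}+2\mu(s,c)\Big).\tag{14}$$

Group the blocks into consecutive runs of $M=\lceil\eta^{-6}\rceil$, possibly followed by an incomplete run. In each full run, select a block of least $\omega$-weight and cut $J$ at its point $c_k$. Each resulting interval $I_l=[u_l,u_{l+1}]$ is covered by at most $2M$ blocks. By (14) and the Cauchy–Schwarz inequality,
$$D(J)-\sum_lD(I_l)=2\sum_l\langle z_{u_{l+1}}-z_{u_l},z_T-z_{u_{l+1}}\rangle\le2\eta^{-2}\big(M^{-1/2}+2/\Gamma\big)\omega(J)\le6\eta\omega(J).$$
Since $\omega'(J)\le(1+2\eta)\omega(J)$, we obtain $\sum_lD(I_l)\ge(\kappa-8\eta)\omega'(J)$. Hence some nondegenerate $I_l$ can serve as $J'$.

*Step 2. Iteration.* Start with $\omega=\Gamma\mu$ and an interval on which $D=\omega$. Apply Step 1 with $\eta_j=2^{-j-4}$ for $j=1,\dots,k$, where $k$ is the largest integer with $\eta_k^{-3}\le\Gamma$. Since $\sum_j8\eta_j\le1/2$, the final $J$ and $\omega$ satisfy $D(J)\ge\omega(J)/2$. For every $j\le k$, the interval $J$ splits into at most $2\lceil\eta_j^{-6}\rceil$ pieces within which $D\le6\Gamma'\eta_j\omega$.

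*Step 3. Passage to the limit.* Translate and rescale so that $z_{\min J}=0$ and $\omega(J)=1$. Then $\mu(J)\le1/\Gamma$. For $u\in[0,1]$, put $Z_u^\Gamma=z_n$, where $n\in J$ is the last index with $\omega(\min J,n)\le u$. By (S1),
$$\|Z_u^\Gamma-Z_{u'}^\Gamma\|\le|u-u'|^{1/2}+\Gamma^{-1/2}.$$
Let $\Gamma\to\infty$. Along a subsequence, the Gram kernels converge uniformly to the Gram kernel of a continuous curve $Z$ in a Hilbert space. We may assume that, for each $j$, the division points of Step 2 converge too.

Then $\|Z_1-Z_0\|^2\ge1/2$. By (S2) and (S3), $Z$ is self-contracted and satisfies Lemma 10(a). For each $j$, the interval $[0,1]$ splits into finitely many pieces on which $\|Z_u-Z_{u'}\|^2\le6\Gamma'\eta_j|u-u'|$. This gives Lemma 10(b).

Hence $Z$ contains $N+1$ successive $\delta$-straight points for some $\delta>0$. So does $Z^\Gamma$ for large $\Gamma$, while $\mu(J)\to0$. This contradicts (S4). ∎

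## 3. Strong Convergence Criteria for the CMP, VIPs and GSVI

We first prove norm convergence of scheme (4). We then show that the hypothesis on the structure cannot be weakened.

**Theorem 12.** *Fix a polynomially bounded o-minimal structure. For $1\le j\le m$, let $A_j:H\to H$ and $B_j:H\to2^H$ be admissible, with $B_j$ maximal monotone. Let $\{x_n\}$ be generated by (4) from $x_0\in H$. Assume the following.*

*(H1) There are points $p_0,\dots,p_m$ with $p_m=p_0$, and $w_j\in B_jp_j$, such that $p_{j-1}-p_j=r_{j,n}(A_jp_{j-1}+w_j)$ for all $j,n$.*

*(H2) $A_j$ is $\alpha_j$-ism on the closed ball with center $p_{j-1}$ and radius $\|x_0-p_0\|$.*

*(H3) $\{r_{j,n}\}_n\subset[\underline r_j,\overline r_j]\subset(0,2\alpha_j)$.*

*Then:*

*(i) for all $s\le t$,*
$$\|x_s-x_t\|^2\le\Gamma\big(\|x_s-p_0\|^2-\|x_t-p_0\|^2\big),\tag{15}$$
*where $\Gamma$ depends only on $m$, the functions $\varphi$, the degrees, the angle constants, and the numbers $\alpha_j,\underline r_j,\overline r_j$;*

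*(ii) $\{x_n\}$ converges strongly to a point $x^*$, and (H1) also holds with $x^*+p_j-p_0$ in place of $p_j$.*

Condition (H1) holds if the operators $A_j+B_j$ have a common zero, and then $x^*$ is a common zero. It also holds if the steps do not depend on $n$ and the composition in (4) has a fixed point, and then $x^*$ is a fixed point.

*Proof.* Implied constants depend only on the quantities listed in (i). Put
$$\varepsilon_n=\|x_n-p_0\|^2-\|x_{n+1}-p_0\|^2,\qquad S(s,t)=\sum_{s\le n<t}\varepsilon_n.$$

*Step 1. We estimate one sweep.* Let $v_n^j\in B_jx_n^j$ be the element determined by the resolvent in (4). Set
$$u_n^j=x_n^j-p_j,\qquad a_n^j=A_jx_n^{j-1}-A_jp_{j-1},\qquad b_n^j=v_n^j-w_j.$$
By (H1), $\delta_n^j:=u_n^{j-1}-u_n^j=r_{j,n}(a_n^j+b_n^j)$. Also put
$$e_n^j=\langle a_n^j,u_n^{j-1}\rangle+\langle b_n^j,u_n^j\rangle,$$
which is a sum of two nonnegative terms.

If $\|u_n^{j-1}\|\le\|x_0-p_0\|$, then (H2) gives $\alpha_j\|a_n^j\|^2\le e_n^j$. With $\kappa_j=(\overline r_j/(2\alpha_j))^{1/2}<1$, it follows that
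$$\begin{aligned}\|u_n^{j-1}\|^2-\|u_n^j\|^2&=2r_{j,n}e_n^j-2r_{j,n}\langle a_n^j,\delta_n^j\rangle+\|\delta_n^j\|^2\\&\ge(1-\kappa_j)\big(2r_{j,n}e_n^j+\|\delta_n^j\|^2\big).\end{aligned}$$
By induction, this applies at every step. Thus $\varepsilon_n\ge0$, $\sum_n\varepsilon_n<\infty$, and
$$e_n^j+\|\delta_n^j\|^2+\|a_n^j\|^2+\|b_n^j\|^2=O(\varepsilon_n).\tag{16}$$

*Step 2. We compare two arbitrary times $n$ and $t$.* We have $x_n-x_{n+1}=\sum_j\delta_n^j$, and $\|u_t^j-u_t^0\|=O(\sqrt{\varepsilon_t})$ by (16). Hence
$$G_{nt}:=\langle x_n-x_{n+1},p_0-x_t\rangle=-\sum_jr_{j,n}\big(\langle a_n^j,u_t^{j-1}\rangle+\langle b_n^j,u_t^j\rangle\big)+O(\varepsilon_n+\varepsilon_t).$$
Apply Lemma 7 to each $A_j$ and $B_j$, take products, and use (16). We obtain $a\ge1$, a definable set $K\subset\mathbb R^d$, an affine subspace $E$, points $\tau_t\in K\cap E$, and affine functions $\ell_n$, nonnegative on $K\cap E$, with
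$$|G_{nt}-\ell_n(\tau_t)|\le a(\varepsilon_n+\varepsilon_t).\tag{17}$$
Expanding squares gives, for $s\le c$ and any $t$,
$$\|x_s-x_t\|^2-\|x_c-x_t\|^2=S(s,c)+2\sum_{s\le n<c}G_{nt}.\tag{18}$$
Taking $t=s$ and using $\ell_n(\tau_s)\ge0$, we find that
$$\|x_c-x_s\|^2\le4aS(s,c)\quad\text{if }\varepsilon_n\ge\varepsilon_s\text{ for all }s\le n<c.\tag{19}$$

*Step 3. We pass to record times.* Fix $s_*<t_*$. Let $n_0=s_*$, and let $n_{l+1}$ be the first $n\in(n_l,t_*]$ with $\varepsilon_n<\varepsilon_{n_l}$, as long as one exists. Denote the last such time by $n_q$. Put
$$z_l=x_{n_l},\qquad\mu(s,c)=5aS(n_s,n_c),\qquad\ell_{s,c}=2\sum_{n_s\le n<n_c}\ell_n.$$
Then (19) gives (S1). For $s\le c\le t$, we have $\varepsilon_{n_t}\le\varepsilon_n$ whenever $n_s\le n<n_c$. So (17) and (18) give
$$|D(s,t)-D(c,t)-\ell_{s,c}(\tau_{n_t})|\le\mu(s,c).\tag{20}$$
This implies (S2). Subtracting the case $t=c$ yields
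$$\big|\langle z_c-z_s,z_t-z_c\rangle-\tfrac12\big(\ell_{s,c}(\tau_{n_t})-\ell_{s,c}(\tau_{n_c})\big)\big|\le\mu(s,c),$$
which gives (S3).

*Step 4. We exclude straight pieces.* By Lemma 9, choose $N$ such that $K$ has no ramp of length $N-1$. Suppose that $z_{t_0},\dots,z_{t_N}$ violate (S4). For $1\le i\le j\le N$, (11) and (20) give
$$\big|\ell_{t_{i-1},t_i}(\tau_{n_{t_j}})-(2(j-i)+1)\delta^2\big|\le\delta^2.$$
The functions $\ell_{t_{i-1},t_i}/(2\delta^2)$ and the points $\tau_{n_{t_j}}$ then form a ramp of length $N-1$, a contradiction.

Thus Lemma 11 applies. Using also (19) between $n_q$ and $t_*$, we obtain
$$\|x_{s_*}-x_{t_*}\|^2\le\big(10a\,\Gamma(d,N)+8a\big)S(s_*,t_*).$$
This proves (i).

*Step 5. We identify the limit.* By (15), $\{x_n\}$ is a Cauchy sequence. Let $x^*$ be its limit. By (16),
$$x_n^j\to q_j:=x^*+p_j-p_0,\qquad a_n^j\to0,\qquad b_n^j\to0.$$
The mapping $A_j$ is continuous on the ball in (H2), and $B_j$ has a closed graph. Hence $A_jq_{j-1}=A_jp_{j-1}$ and $w_j\in B_jq_j$, which proves (ii). ∎

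**Corollary 13.** *Fix a polynomially bounded structure. Let $C=\{x\in V:Lx\in K\}$ be nonempty, where $V$ is a closed affine subspace, $L:H\to\mathbb R^d$ is bounded and linear, and $K$ is closed, convex and definable.*

*(i) Let $f$ be a convex polynomial with a minimizer $p$ over $C$. Suppose that $\nabla f$ is $\Lambda$-Lipschitz on an open ball centered at $p$ and containing $x_0$. If $\{\theta_n\}$ stays in a compact subset of $(0,2/\Lambda)$, then the GPA converges strongly to a minimizer.*

*(ii) Let $F_j:H\to H$ be admissible and $\zeta_j$-ism, with $0<\nu_j<2\zeta_j$ for $j=1,2$. If the GSVI (3) is solvable, then every orbit of $G$ converges strongly to a solution.*

*(iii) Cyclic projections onto finitely many sets of this form converge strongly along full sweeps, provided the composition has a fixed point.*

*Proof.* The operator $\partial\iota_C$ is admissible and maximal monotone, and its resolvents equal $P_C$. Apply Theorem 12, using Proposition 4 for (i). ∎

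For the converse we use the exponential cone
$$K_{\exp}=\operatorname{cl}\{(u,v,w)\in\mathbb R^3:v>0,\ ve^{u/v}\le w\}.$$
The plan of making an orbit perform successive quarter turns goes back to Baillon [5] and Hundal [4].

**Theorem 14.** *Put $\gamma_j=16^j$ and $\beta_j=2^{-j^2}$. For $x=(\xi_0,\xi_1,\dots)\in\ell^2$, define*
$$f(x)=\tfrac12\xi_0^2+\tfrac12\sum_{j\ge1}e^{-8\gamma_j}\xi_j^2,\qquad Lx=\Big(-\sum_{j\ge1}\gamma_j\beta_j\xi_j,\ \sum_{j\ge1}\beta_j\xi_j,\ \xi_0\Big),$$
*and let $C=L^{-1}K_{\exp}$. For every constant step $\theta\in(0,2)$, some orbit of the GPA converges weakly to the unique minimizer $0$, but not in norm.*

*Proof.* Write $f(x)=\frac12\langle Qx,x\rangle$ and $T=P_C(I-\theta Q)$. Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis. Since $\|Q\|=1$, the mapping $T$ is averaged, so its orbits converge weakly to $0$. Constants below depend only on $\theta$.

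*Step 1. General estimates.* Let $x_n=T^nx_0$ with $\|x_0\|=1$. Then
$$\|x_{n+1}\|^2\le\|x_n\|^2-\theta(2-\theta)\langle Qx_n,x_n\rangle,$$
and $f(x_n)$ is nonincreasing for $n\ge1$. Hence, for some $c>0$,
$$\|x_n\|\le1,\qquad\sum_n\langle Qx_n,x_n\rangle\le c^2,\qquad\langle Qx_n,x_n\rangle\le c^2/n.\tag{21}$$
Since $C$ is a convex cone, $\langle P_Cx,y\rangle\ge\langle x,y\rangle$ for $y\in C$. Summing over the iterations and using the Cauchy–Schwarz inequality, we get
$$\langle x_{n'},y\rangle\ge\langle x_n,y\rangle-2c\sqrt{n'\langle Qy,y\rangle},\qquad n\le n',\ y\in C.\tag{22}$$
Also, $u+tv\le e^tw$ on $K_{\exp}$ for every real $t$. Therefore
$$\sum_{j\ge1}(\gamma_j-t)\beta_j\xi_j\ge-e^t\xi_0,\qquad x\in C.\tag{23}$$

*Step 2. One quarter turn.* Take $x_0=\mathbf e_k$ with $k$ large. For $\gamma_k\le t\le2\gamma_k$, define $\phi(t)\in[0,\pi/2)$ and two unit vectors by
$$\tan\phi(t)=\frac{(t-\gamma_k)\beta_k}{(\gamma_{k+1}-t)\beta_{k+1}},$$
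$$z(t)=\cos\phi(t)\,\mathbf e_k+\sin\phi(t)\,\mathbf e_{k+1},\qquad z^\perp(t)=-\sin\phi(t)\,\mathbf e_k+\cos\phi(t)\,\mathbf e_{k+1}.$$
Since $\beta_k/\beta_{k+1}=2\cdot4^k$, we have
$$\phi(\gamma_k)=0,\qquad0\le\phi'\le4^{-k},\qquad\phi(2\gamma_k)=\pi/2-O(4^{-k}).$$
Put $q=8^k$, $\varepsilon=\exp(-2^{k-1})$, and
$$t_i=\gamma_k+i2^k\quad(0\le i\le q),\qquad n_i=\lceil e^{t_{i-1}+t_i}\rceil\quad(1\le i\le q).$$

The vector $y=z(t_i)+e^{-t_i}\mathbf e_0$ lies in $C$, because $Ly=(u,v,w)$ satisfies $u=-t_iv$, $0<v\le1$ and $w=e^{-t_i}$. Moreover, $\langle Qy,y\rangle\le2e^{-2t_i}$. Thus (22) gives
$$\langle x_{n_i},z(t_i)\rangle\ge\langle x_n,z(t_i)\rangle-O(\varepsilon),\qquad n\le n_i.\tag{24}$$

Next apply (23) with $x=x_{n_i}$ and $t=t_{i-1}$. By (21), $|\xi_0|\le c/\sqrt{n_i}$, and $|\xi_j|\le ce^{t/4}/\sqrt{n_i}$ for $1\le j<k$. The terms of (23) are estimated as follows.

- The right side and the terms with $j<k$ are together $O(e^t/\sqrt{n_i})=O(\varepsilon)$.
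- The terms with $j\ge k+2$ sum to $O(4^{-k}\gamma_{k+1}\beta_{k+1})$.
- The two remaining terms sum to $\lambda\langle x_{n_i},z^\perp(t)\rangle$, where $\lambda\ge\frac78\gamma_{k+1}\beta_{k+1}$.

Hence $\langle x_{n_i},z^\perp(t_{i-1})\rangle\ge-O(4^{-k})$. For $1\le i<q$, the angle $\phi$ varies by $O(2^{-k})$ on $[t_{i-1},t_{i+1}]$. Since $z'=\phi'z^\perp$, integration gives
$$\langle x_{n_i},z(t_{i+1})-z(t_i)\rangle\ge-O(2^{-k})\big(\phi(t_{i+1})-\phi(t_i)\big).\tag{25}$$
Using (24) and (25) alternately, we obtain
$$\langle x_{n_q},z(t_q)\rangle\ge\langle\mathbf e_k,z(t_1)\rangle-O(2^{-k})-O(q\varepsilon)\ge1-O(2^{-k}).$$
Since $\|x_{n_q}\|\le1$, it follows that $\|T^{n_q}\mathbf e_k-\mathbf e_{k+1}\|=O(2^{-k/2})$.

*Step 3. Conclusion.* These errors are summable in $k$, and $T$ is nonexpansive. For large $k_0$, the orbit of $T\mathbf e_{k_0}\in C$ therefore passes within $1/2$ of every $\mathbf e_k$ with $k>k_0$. Such an orbit cannot converge in norm. ∎

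**Theorem 15.** *For an o-minimal structure, the following are equivalent.*

*(i) The structure is polynomially bounded.*

*(ii) In every real Hilbert space, scheme (4) converges strongly for all admissible operators, with $B_j$ maximal monotone, under (H1)–(H3).*

*(iii) The GPA with step $1$ converges strongly from every starting point for every solvable problem (5) in $\ell^2$ in which $\|R\|\le1$ and $K\subset\mathbb R^3$ is a definable closed convex cone.*

*Proof.* Theorem 12 gives (i)⇒(ii), and (iii) is a special case of (ii). If (i) fails, then $K_{\exp}$ is definable by Proposition 2, so Theorem 14 contradicts (iii). ∎

**Remark 16.** By (15), every increasing sequence of times satisfies
$$\sum_i\|x_{n_{i+1}}-x_{n_i}\|^2\le\Gamma\|x_0-p_0\|^2.$$
An orbit therefore makes at most $\Gamma\|x_0-p_0\|^2/\varepsilon^2$ successive displacements of size at least $\varepsilon$. For (5) with $\|R\|\le1$ and step $1$, the constant depends on $K$ alone, and not on $H$, $R$, $b$ or $L$. Our proof gives no numerical value for it.

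**Remark 17.** The results compare with earlier work as follows.

(a) For admissible data, the steps used in [1] for the CMP, the VIPs and the GSVI converge strongly on their own. No vanishing parameter and no hypothesis on the iterates is needed. We do not treat the infinite family of nonexpansive mappings in [1], and our limit need not solve a prescribed upper-level problem.

(b) Inequality (15) has the form of Theorem KKM. That theorem allows any order of projections but concerns subspaces. Ours uses cyclic order and allows curved constraints together with ill-posed infinite-dimensional operators.

(c) The reflection in the proof of Lemma 7 follows the evenness argument of Bruck [8]. The selection of times with small steps is related to Sakai's argument for linear projections [13]. Lemmas 9 and 11 are the main new ingredients.

(d) In finite dimension, convergence proofs based on the Kurdyka–Łojasiewicz inequality work in every o-minimal structure [14]. Theorem 15 shows that in Hilbert space the structure matters, already for a convex quadratic objective and a constraint on three observations.
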